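# The Complexity of Finding Local Minima of the Symmetric Rank-One Clique Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Belachew and Gillis formulated the maximum clique problem as the symmetric rank-one nonnegative approximation of a matrix with entries $1$ and $-d$. For a graph with $n$ vertices and a penalty $d\ge n$, the local minima are the maximal cliques, so one of them is easy to find. In this paper, we study how far the penalty can be lowered before local minimization becomes intractable.

For every fixed integer $k\ge2$ and rational $d\ge0$, we settle the problem on graphs with clique number $k$: computing a local minimum is NP-hard if $0<d<k-1$, and takes polynomial time otherwise. Hardness holds on $k$-partite graphs, even if an error of $n^{1/2-\varepsilon}$ in Euclidean distance is allowed.

For integer penalties given by a polynomial-time computable function of $n$, we show that computing a local minimum exactly is NP-hard throughout the range $2\le d\le n/3-n^{\varepsilon}$. We also give a polynomial-time algorithm for $d\ge n/\varphi\approx0.618\,n$, where $\varphi$ is the golden ratio. Unless $\mathrm P=\mathrm{NP}$, the condition $d\ge n$ for tractable local minimization can therefore be improved by a constant factor and no more.

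## 1 Introduction

Let $G$ be a simple undirected graph with $n$ vertices. A *clique* is a set of pairwise adjacent vertices. It is *maximal* if no vertex can be added to it, and *maximum* if it has the largest possible size $\omega(G)$. Finding a maximum clique is NP-hard [7], whereas a maximal clique can be found greedily.

Continuous formulations let one look for large cliques with the tools of nonlinear optimization. Let $A$ be the adjacency matrix of $G$, let $J$ be the all-ones matrix, and let $\bar A=J-I-A$ be the adjacency matrix of the complement $\bar G$. The classical formulation, due to Motzkin and Straus [12], is

$$
\min\{x^\top(I+\bar A)x:\ x\ge0,\ \mathbf 1^\top x=1\}=\frac1{\omega(G)}. \tag{MS}
$$

Such formulations are treated with local methods. It is therefore important to know whether their local optima can be computed.

### 1.1 Belachew–Gillis Formulation

For a symmetric matrix $M$, let $\mathrm{R1N}(M)$ denote the problem

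$$
\min_{u\ge0}\ F(u)=\|M-uu^\top\|_F^2 .
$$

Given a penalty $d\ge0$, we write $t=d+1$ throughout and define

$$
M_d=t(I+A)-dJ=J-t\bar A .
$$

This matrix has entry $-d$ at each pair of distinct nonadjacent vertices, and $1$ elsewhere.

**Theorem 1** (Belachew and Gillis [2, Theorems 3 and 4]). *Suppose that $G$ has an edge and $d\ge n$. The local minima of $\mathrm{R1N}(M_d)$ are the indicator vectors of the maximal cliques. The global minima are those of the maximum cliques.*

Belachew and Gillis observed that starting with a large penalty tends to produce worse cliques. Their algorithm starts with a small $d$ and raises it gradually, on the grounds that small penalties give easy problems. Indeed, $d=0$ is a Perron eigenvector computation. The same strategy is used for point cloud registration [6]. This raises the question of what happens between the two tractable ends $d=0$ and $d=n$.

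### 1.2 Contribution and Outline of the Paper

We show that intermediate penalties make even local minimization NP-hard. This is true already for bipartite graphs, where the clique problem itself is trivial.

In Section 2, we prove the following results. Here $\varepsilon>0$ is any constant.

- For rational $0<d<k-1$, the stationary points, local minima and global minima of $\mathrm{R1N}(T)$, for an arbitrary symmetric integer matrix $T\succeq I$, are reproduced exactly by a $k$-partite graph, after a positive scaling and a diagonal shift of $T$ (Theorem 2).
- For fixed $k\ge2$ and rational $d\ge0$, computing a local minimum on graphs with clique number $k$ is NP-hard if $0<d<k-1$, and takes polynomial time otherwise. In the hard range, it is NP-hard even to come within distance $n^{1/2-\varepsilon}$ of a local minimum. The exponent $1/2$ is optimal (Theorem 3).
- For every polynomial-time computable integer penalty with $2\le d(n)\le n/3-n^\varepsilon$, computing a local minimum is NP-hard. For $d=\lfloor cn\rfloor$ with rational $0<c<1/3$, time $2^{o(n)}$ does not suffice under the exponential time hypothesis (Theorem 4).

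In Section 3, we compute a local minimum in polynomial time for every rational $d\ge n/\varphi$, where $\varphi=(1+\sqrt5)/2$ (Theorem 5).

The threshold is thus determined exactly in terms of the clique number, and asymptotically within a factor less than $1.86$ in terms of $n$. We do not determine the best constant in the second case.

## 2 Complexity of Local Minimization for Intermediate Penalties

### 2.1 Link with Quadratic Programming and the Results from [1]

NP-hardness of *global* rank-one nonnegative approximation goes back to Gillis and Glineur [8], and to [2] for the clique formulation. Recent related results on global optima concern rank-two nonnegative factorization [14] and the continuous relaxation of sparse principal component analysis [10]. For bicliques, Emine and Ghaddar [5] showed that the penalty needed for exactness is governed by the optimal value rather than by the size of the graph. Our Lemma 2 is an elementary statement of the same kind.

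For *local* optima of quadratic programs, Murty and Kabadi [13] proved that recognition is hard. The closest work to ours is by Ahmadi and Zhang [1], who proved that finding a local minimizer of a quadratic function over a polytope is NP-hard. For exact minimizers, two negative eigenvalues suffice [15].

These reductions are free to choose their coefficients. The matrix $M_d$ has only two distinct entries, and both are prescribed. Theorem 1 shows that this restriction can remove the hardness altogether.

The starting matrix in our proof of Theorem 3 adapts the half-integer argument of [1] and the regularization of Bomze [3]. We convert it into a graph using the standard device of replacing weights by quasirandom bipartite graphs. The point to prove is that the conversion creates no new stationary points. It yields only penalties much smaller than $n$, so the linear range in Theorem 4 needs a different construction.

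### 2.2 Definitions and Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Inequalities between vectors are entrywise, and $P_{SS}$ is the principal submatrix of $P$ indexed by $S$.

Since $\nabla F(u)=4(\|u\|^2I-M)u$, a vector $u\ge0$ is a *stationary point* of $\mathrm{R1N}(M)$ exactly when

$$
Pu\ge0\quad\text{and}\quad u^\top Pu=0,\qquad\text{where } \lambda=\|u\|^2 \text{ and } P=\lambda I-M. \tag{1}
$$

In particular, $Pu$ vanishes on the support of $u$. The origin is stationary. It is not a local minimum if $x^\top Mx>0$ for some $x\ge0$, which is the case for every instance below.

Let $x\ge0$ be an eigenvector of $M$ with eigenvalue $\lambda_*>0$, and put

$$
P_*=\lambda_*I-M,\qquad u_*=\sqrt{\lambda_*}\,x/\|x\| .
$$

The point $u_*$ is stationary. We call $x$

- *strictly optimal* if $y^\top P_*y>0$ for every $y\ge0$ that is not a multiple of $x$;
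- *improvable* if $y^\top P_*y<0$ for some $y\ge0$.

We use the Turing model. To *compute* a local minimum is to output one whose entries are real algebraic numbers, given by polynomials and isolating intervals. We call a search problem NP-hard if a polynomial-time algorithm for it implies $\mathrm P=\mathrm{NP}$. We use the exponential time hypothesis (ETH) in the following form [9]: 3-SAT with $\ell$ clauses cannot be solved in time $2^{o(\ell)}$.

### 2.3 Key Lemmas

The first lemma collects standard optimality conditions.

**Lemma 1.** *Let $u\ne0$ be a stationary point with support $S$, and let $P$ be as in (1).*

1. *The point $u$ is a local minimum if and only if $y^\top Py\ge0$ for all $y\ge0$ near $u$. It is a global minimum if and only if this holds for all $y\ge0$.*
2. *If $u$ is a local minimum, then $P_{SS}\succeq0$. If $P_{SS}\succeq0$ and $(Pu)_i>0$ for all $i\notin S$, then $u$ is a local minimum.*

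*Proof.* Expanding $F$ gives

$$
F(y)-F(u)=2y^\top Py+(\|y\|^2-\lambda)^2 .
$$

Rescaling $y$ to have norm $\sqrt\lambda$ removes the last term and keeps the sign of the first. This proves part 1.

Let $W$ be the complement of $S$. For a small vector $\delta$ with $\delta_W\ge0$,

$$
(u+\delta)^\top P(u+\delta)=2(Pu)_W^\top\delta_W+\delta_S^\top P_{SS}\delta_S+O(\|\delta\|\,\|\delta_W\|).
$$

Taking $\delta_W=0$ proves the first claim of part 2. If $(Pu)_W>0$, the linear term dominates the error term, which proves the second. $\square$

**Lemma 2.** *Let $C$ be a maximal clique of $G$. If $|C|<t$ or $\omega(G)\le t$, then its indicator vector $\mathbf 1_C$ is a local minimum of $\mathrm{R1N}(M_d)$.*

*Proof.* Here $P=|C|I+t\bar A-J$, so $P_{CC}=|C|I-J\succeq0$. The vector $P\mathbf 1_C$ vanishes on $C$ and is at least $t-|C|$ elsewhere. If $|C|<t$, Lemma 1(2) applies.

Otherwise $|C|=\omega(G)=t$, and $P=t(I+\bar A)-J$. By (MS), $y^\top Py\ge0$ for all $y\ge0$, so Lemma 1(1) applies. $\square$

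The next lemma shows that an arbitrary local minimum reveals whether a given eigenvector is strictly optimal or improvable.

**Lemma 3.** *If $x$ is strictly optimal, then $u_*$ is the only local minimum of $\mathrm{R1N}(M)$. If $x$ is improvable, then $u_*$ is not a local minimum.*

*Proof.* Suppose that $x$ is strictly optimal. Then $u_*$ is a global minimum by Lemma 1. Let $u$ be any local minimum, with $\lambda$ and $P$ as in (1). For small $s>0$,

$$
0\le(u+sx)^\top P(u+sx)=(\lambda-\lambda_*)\,(2s\,u^\top x+s^2\|x\|^2).
$$

Hence $\lambda\ge\lambda_*$, and $u^\top P_*u=(\lambda_*-\lambda)\|u\|^2\le0$. By strict optimality, $u$ is a multiple of $x$. Then $\lambda=\lambda_*$, so $u=u_*$.

If $y\ge0$ and $y^\top P_*y<0$, then $(u_*+sy)^\top P_*(u_*+sy)=s^2y^\top P_*y<0$ for all $s>0$. Lemma 1 gives the second claim. $\square$

We now specialize to $M_d$. A vector $x\ge0$, scaled to have sum $t$, is an eigenvector of $M_d$ with eigenvalue $\lambda_*=\mu t$ if and only if

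$$
(\mu I+\bar A)x=\mathbf 1,\qquad \mathbf 1^\top x=t. \tag{2}
$$

For such a vector, with $\mu>0$, define

$$
\mathcal E(z)=z^\top(\mu I+\bar A)z,\qquad \mathcal K=\{z\in\mathbb R^n:\ z_i\ge0\text{ whenever }x_i=0\}.
$$

**Lemma 4.** *The eigenvector $x$ is strictly optimal if and only if $\mathcal E>0$ on $\mathcal K\setminus\{0\}$. It is improvable if and only if $\mathcal E$ takes a negative value on $\mathcal K$.*

*Proof.* We have $z^\top P_*z=t\,\mathcal E(z)-(\mathbf 1^\top z)^2$. The left side is unchanged when a multiple of $x$ is added to $z$. Therefore

$$
y^\top P_*y=t\,\min_{s\in\mathbb R}\mathcal E(y+sx),
$$

and the minimum is attained where $\mathbf 1^\top(y+sx)=0$. Both claims follow, because $\mathcal K=\mathbb R^n_++\mathbb Rx$ and $\mathcal E(sx)=s^2t$. $\square$

The form $\mathcal E$ is additive over the components of $\bar G$. This lets us adjust both $n$ and $d$.

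**Lemma 5.** *Suppose that (2) holds, with an integer $\mu\ge2$, for a graph with $n_0$ vertices and penalty $d_0$. Let $j\ge1$ and $n\ge n_0+j\mu$ be integers. In time polynomial in $n$, one can extend the graph to $n$ vertices and extend $x$ so that (2) holds with the same $\mu$ and penalty $d_0+j$. Strict optimality and improvability are preserved.*

*Proof.* It suffices to treat $j=1$ and iterate. Add to $\bar G$ an independent set of size $\mu$ and a clique of size $n-n_0-\mu$. Join these two sets completely to each other, and to nothing else. Extend $x$ by $1/\mu$ on the first set and by $0$ on the second. The first equation of (2) still holds, and $\mathbf 1^\top x$ increases by one.

Let $a$ and $b$ be the coordinates of $z$ on the two new sets. Their contribution to $\mathcal E$ is

$$
\big(\mu\|a\|^2-(\mathbf 1^\top a)^2\big)+(\mathbf 1^\top a+\mathbf 1^\top b)^2+(\mu-1)\|b\|^2 .
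$$

All three terms are nonnegative. The sum is positive if $b\ne0$, and equals $\mu\|a\|^2$ if $b=0$. It is therefore positive definite, and Lemma 4 applies. $\square$

### 2.4 Realizing Arbitrary Matrices by $k$-Partite Graphs

We need regular quasirandom blocks with an exactly prescribed density. The following Fourier estimate is proved in Appendix A.

**Lemma 6.** *Let $1\le c\le r$ be integers. Let $C$ be the symmetric binary matrix indexed by $\mathbb Z_r^2$ whose entry at $((a,b),(a',b'))$ is $1$ if and only if $(a+a'+bb')\bmod r\in\{0,\dots,c-1\}$. Then $C=(c/r)J+E$, where $E\mathbf 1=0$ and $\|E\|\le r^{3/2}/2$.*

Let $k\ge2$ be an integer, and let $d$ be rational with $0<d<k-1$. This condition says precisely that

$$
p=\frac{kd}{(k-1)(d+1)}
$$

lies in $(0,1)$.

Let $T$ be a symmetric integer $m\times m$ matrix with $T\succeq I$. Choose a positive integer $q$ such that $qp$ is an integer and $0<qp+T_{ij}\le q$ for all $i,j$. For example, one can take the denominator of $p$ times $1+\max|T_{ij}|$. Let $r\ge m^2q^2$ be a multiple of $q$, and put

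$$
N=r^2,\qquad c_{ij}=r\Big(p+\frac{T_{ij}}q\Big),\qquad \alpha=\frac{t(k-1)N}{q},\qquad \widetilde T=tI+\alpha T .
$$

Each $c_{ij}$ is an integer between $1$ and $r$.

Define $G$ on the vertex set $\{1,\dots,k\}\times\{1,\dots,m\}\times\mathbb Z_r^2$. The vertices $(h,i,a,b)$ and $(h',j,a',b')$ are adjacent when

$$
h\ne h'\quad\text{and}\quad (a+a'+bb')\bmod r\in\{0,\dots,c_{ij}-1\}.
$$

This graph has $n=kmN$ vertices and is $k$-partite. The vertices $(h,1,0,0)$ form a clique, so $\omega(G)=k$. Finally, let

$$
U=(kN)^{-1/2}\,\mathbf 1_k\otimes I_m\otimes\mathbf 1_N .
$$

This is a nonnegative matrix with orthonormal columns.

**Theorem 2.** *For this graph, the map $v\mapsto Uv$ is a bijection from the stationary points of $\mathrm{R1N}(\widetilde T)$ onto those of $\mathrm{R1N}(M_d)$. It restricts to bijections between the local minima and between the global minima. It maps strictly optimal eigenvectors to strictly optimal ones, and improvable eigenvectors to improvable ones.*

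*Proof.* Applying Lemma 6 to each pair $(i,j)$ gives

$$
A=(J_k-I_k)\otimes\big[(pJ_m+T/q)\otimes J_N+E\big],
$$

where $E(I_m\otimes\mathbf 1_N)=0$ and $\|E\|\le mr^{3/2}/2\le N/(2q)$. Since $tp=kd/(k-1)$, we obtain

$$
M_d=tI-\frac d{k-1}(kI_k-J_k)\otimes J_m\otimes J_N+\frac tq(J_k-I_k)\otimes T\otimes J_N+t(J_k-I_k)\otimes E .
$$

It follows that $M_dU=U\widetilde T$.

Now let $U^\top w=0$. The second term above, including its sign, is negative semidefinite. In the third term, $J_k\otimes T\otimes J_N=kN\,UTU^\top$ annihilates $w$, and $-I_k\otimes T\otimes J_N$ is negative semidefinite. The fourth term has norm at most $\alpha/2$. Hence

$$
w^\top M_dw\le(t+\alpha/2)\|w\|^2,\qquad\text{whereas}\qquad \widetilde T\succeq(t+\alpha)I .
$$

Every $y\ge0$ can be written as $y=Uv+w$, with $v=U^\top y\ge0$ and $U^\top w=0$. For every $\lambda\ge t+\alpha$, we then have

$$
y^\top(\lambda I-M_d)y\ \ge\ v^\top(\lambda I-\widetilde T)v+\tfrac\alpha2\|w\|^2, \tag{3}
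$$

with equality when $w=0$.

Let $u=Uv+w$ be a nonzero stationary point of $\mathrm{R1N}(M_d)$, and let $\lambda=\|u\|^2$. Every row of $U$ has a positive entry, so $v\ne0$. Multiplying $(\lambda I-M_d)u\ge0$ by the nonnegative vector $Uv$ gives

$$
v^\top(\lambda I-\widetilde T)v\ge0 .
$$

This forces $\lambda\ge t+\alpha$. We may therefore apply (3) with $y=u$. Its left side is zero, so $w=0$. Multiplying $(\lambda I-M_d)u\ge0$ by $U^\top$ now shows that $v$ satisfies (1) for $\widetilde T$.

Conversely, if $v$ is stationary for $\widetilde T$, then $Uv$ is stationary for $M_d$, because $(\lambda I-M_d)Uv=U(\lambda I-\widetilde T)v$.

Both $U$ and $U^\top$ preserve nonnegativity, and $U^\top U=I$. The remaining claims thus follow from (3), its equality case, and Lemma 1(1). $\square$

### 2.5 Local Minima and the Clique Number

**Theorem 3.** *Fix an integer $k\ge2$, a rational $d\ge0$, and $\varepsilon>0$. Consider $\mathrm{R1N}(M_d)$ on graphs with clique number $k$.*

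1. *If $d=0$ or $d\ge k-1$, a local minimum can be computed in polynomial time.*
2. *If $0<d<k-1$, it is NP-hard to find a point within distance $n^{1/2-\varepsilon}$ of a local minimum. This holds even if the graph is $k$-partite and is given with its partition and a maximum clique.*

*Proof.* If $d=0$, the Perron–Frobenius theorem gives a nonnegative eigenvector for the largest eigenvalue of $I+A$. It can be computed by exact linear algebra, and after scaling it is a global minimum by Lemma 1. If $d\ge k-1$, any maximal clique gives a local minimum by Lemma 2.

For part 2, let $\Gamma$ be a graph with $m-1$ vertices, and let $1\le\kappa<m$ be an integer. We reduce from deciding whether $\omega(\Gamma)\ge\kappa$. Put

$$
Q=(2\kappa-1)(I+2\bar A_\Gamma)-2J,\qquad \beta=1+4\kappa m,\qquad T=\beta I-\begin{pmatrix}0&0\\0&Q\end{pmatrix}.
$$

The entries of $Q$ have absolute value at most $4\kappa$, so $T\succeq I$. Apply Theorem 2. The first unit vector $e_1$ is an eigenvector of $\widetilde T$ with eigenvalue $\lambda_*=t+\alpha\beta$, and

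$$
\lambda_*I-\widetilde T=\alpha\begin{pmatrix}0&0\\0&Q\end{pmatrix}.
$$

The minimum of $\xi^\top Q\xi$ on the unit simplex is $(2\kappa-1)/\omega(\Gamma)-2$. Indeed, (MS) gives this lower bound, and the uniform vector on a maximum clique attains it.

If $\omega(\Gamma)<\kappa$, this minimum is positive, so $e_1$ is strictly optimal. By Theorem 2 and Lemma 3, the only local minimum of $\mathrm{R1N}(M_d)$ is $u_*=\sqrt{\lambda_*}\,Ue_1$.

If $\omega(\Gamma)\ge\kappa$, the minimum is negative, so $e_1$ is improvable. We claim that every local minimum $v=(v_1,\xi)$ of $\mathrm{R1N}(\widetilde T)$ has $v_1=0$. Suppose that $v_1>0$. The first coordinate of (1) gives $\|v\|^2=\lambda_*$, and Lemma 3 gives $\xi\ne0$. Let $C$ be the support of $\xi$. By (1) and Lemma 1(2),

$$
Q_{CC}\,\xi_C=0\qquad\text{and}\qquad Q_{CC}\succeq0 .
$$

Distinct nonadjacent vertices $i,j$ satisfy $(e_i-e_j)^\top Q(e_i-e_j)=-2(2\kappa-1)<0$, so $C$ is a clique. Summing the equations $Q_{CC}\xi_C=0$ then gives $2\kappa-1=2|C|$, which is impossible. This proves the claim. By Theorem 2, every local minimum of $\mathrm{R1N}(M_d)$ is orthogonal to $u_*$, and hence lies at distance at least $\|u_*\|$ from it.

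Finally, $\|u_*\|^2>N/q=n/(kmq)$. Choose $r$, still polynomial in $m$, so that $n^{2\varepsilon}>4kmq$. Then $n^{1/2-\varepsilon}<\|u_*\|/2$. A point within distance $n^{1/2-\varepsilon}$ of a local minimum is thus within distance $\|u_*\|/2$ of $u_*$ if and only if $\omega(\Gamma)<\kappa$. $\square$

**Remark 1.** Every stationary point satisfies $\|u\|^4=u^\top M_du\le(\mathbf 1^\top u)^2\le n\|u\|^2$. The origin is therefore within distance $\sqrt n$ of every local minimum, so the exponent $1/2$ cannot be improved.

**Remark 2.** When $k$ and an integer $d$ are allowed to vary, the construction remains polynomial in $m$, $k$ and $d$. Moreover, $\mu=\lambda_*/t=1+(k-1)\beta N/q$ is a polynomially bounded integer with $\mu\ge2$. Lemma 5 therefore applies to these instances.

### 2.6 Local Minima for Penalties up to $n/3$

Since $\mu t=\lambda_*\le n$, a penalty that is linear in $n$ requires a bounded $\mu$. We now construct hard instances with $\mu=3$.

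The form $\mathcal E$ will be a sum of nonnegative terms minus three squares. The nonnegative terms can vanish at a nonzero point exactly when a given formula is satisfiable. Doubling chains ensure that the subtracted squares are too small to matter otherwise.

**Lemma 7.** *Given a 3-SAT formula with $\ell$ clauses, one can construct in polynomial time a graph with $O(\ell)$ vertices and a maximal clique $S$ with the following properties. The number $t=|S|/3$ is an integer, and $x=\mathbf 1_S/3$ satisfies (2) with $\mu=3$. The vector $x$ is improvable if the formula is satisfiable, and strictly optimal otherwise.*

*Proof.* **Construction.** We describe the complement $\bar G$. Its vertices are black or white. A *cell* is a set consisting of one black vertex and at least one white vertex. Let $L$ be the least integer with $2^L\ge10(\ell+2)$. We start with the following system.

- *Two doubling chains.* Each has black vertices $s_0,\dots,s_L$. For $1\le j\le L$, it has white vertices $a_j,b_j$ and cells
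$$
\{s_{j-1},a_j\},\qquad\{s_{j-1},b_j\},\qquad\{s_j,a_j,b_j\}.
$$
The two chains share $s_0$ and $s_L$, and no other vertex.
- *A clause path.* Put $g_0=s_L$. For clause $i$, add a black vertex $g_i$, a white vertex $h_i$, and white vertices $w_{i1},w_{i2},w_{i3}$ for its three literals. Add the cells
$$
\{g_{i-1},h_i\},\qquad\{g_i,h_i\},\qquad\{g_i,w_{i1},w_{i2},w_{i3}\}.
$$
- *Conflicts.* Two literal vertices in different clauses form a conflict if they represent opposite literals.

The vertex $s_0$ lies in four cells, and every other vertex lies in at most three.

Take three disjoint copies of this system. For each vertex $v$ of the original system that lies in $\nu<3$ cells, add $3-\nu$ new vertices of the opposite color, called *caps*. Each such cap forms a two-element cell with each of the three copies of $v$. Now every vertex lies in exactly three cells, except for the three copies of $s_0$.

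Join two vertices in $\bar G$ if they share a cell or form a conflict within one copy. Add at most two isolated black vertices so that the number of black vertices is divisible by three. Let $S$ be the set of black vertices.

No two vertices share more than one cell. Hence $S$ is independent in $\bar G$, and every white vertex has exactly three neighbors in $S$. Thus $S$ is a maximal clique of $G$, and $(3I+\bar A)\mathbf 1_S/3=\mathbf 1$. The cone $\mathcal K$ consists of the vectors that are nonnegative on the white vertices. Writing $z(K)=\sum_{v\in K}z_v$ and expanding the squares, we get

$$
\mathcal E(z)=\sum_{\text{cells }K}z(K)^2+2\sum_{\text{conflicts }\{w,w'\}}z_wz_{w'}+3\sum_{v\text{ isolated}}z_v^2-\sum_{\text{three copies}}z_{s_0}^2 . \tag{4}
$$

**Satisfiable formulas.** Fix a satisfying assignment. In each copy, set

$$
z_{s_j}=-2^j,\qquad z_{a_j}=z_{b_j}=2^{j-1},\qquad z_{g_i}=-2^L,\qquad z_{h_i}=2^L .
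$$

In each clause, give the value $2^L$ to one true literal and $0$ to the other two, making the same choice in all copies. Give each cap the negative of the common value of its three neighbors. Give the isolated vertices the value $0$.

Then $z\in\mathcal K$, and all cell sums and conflict products vanish. By (4), $\mathcal E(z)=-3$. Hence $x$ is improvable by Lemma 4.

**Unsatisfiable formulas.** Let $z\in\mathcal K$, and fix one copy. Define $\theta\ge0$ so that $\theta^2$ is the contribution to (4) of the cells and conflicts of this copy, excluding the cells that contain caps. All these terms are nonnegative, so each of these cell sums has absolute value at most $\theta$.

In each clause, select a literal vertex with the largest value of $z$. Since the formula is unsatisfiable, two selected vertices form a conflict. One of them has value at most $\theta$. If it belongs to clause $i$, the literal values of that clause sum to at most $3\theta$, so $|z_{g_i}|\le4\theta$. Consecutive black vertices on the clause path differ in value by at most $2\theta$. Therefore

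$$
|z_{s_L}|\le(2\ell+4)\,\theta\le2^L\theta/5 .
$$

In either chain,

$$
2z_{s_{j-1}}-z_{s_j}=z(\{s_{j-1},a_j\})+z(\{s_{j-1},b_j\})-z(\{s_j,a_j,b_j\}).
$$

Multiply by $2^{-j}$, sum over $j$, and average over the two chains. This expresses $z_{s_0}-2^{-L}z_{s_L}$ as a combination of distinct cell sums. The squares of the coefficients add up to less than $6\sum_{j\ge1}4^{-j-1}=1/2$. By the Cauchy–Schwarz inequality,

$$
|z_{s_0}|\le\Big(\frac1{\sqrt2}+\frac15\Big)\theta,\qquad\text{so}\qquad \theta^2-z_{s_0}^2\ge\theta^2/6 .
$$

Summing over the three copies shows that $\mathcal E(z)\ge0$.

If $\mathcal E(z)=0$, then $\theta=0$ in every copy. All cell sums then vanish, and so do the values at the copies of $s_0$ and at the isolated vertices. The cell equations force zero values along the chains and the clause path. The literal values are nonnegative and sum to zero in each clause, so they vanish too. Finally, the values at the caps vanish. Thus $z=0$, and $x$ is strictly optimal by Lemma 4. $\square$

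We now combine the two constructions.

**Theorem 4.** *Fix $\varepsilon>0$. Let $d(n)$ be an integer-valued function, computable in time polynomial in $n$, such that*

$$
2\le d(n)\le n/3-n^\varepsilon
$$

*for all large $n$. Then computing a local minimum of $\mathrm{R1N}(M_{d(n)})$ for a graph with $n$ vertices is NP-hard.*

*If $d(n)=\lfloor cn\rfloor$ for a fixed rational $0<c<1/3$, then under ETH no algorithm computes a local minimum in time $2^{o(n)}$. For these penalties, it is also coNP-hard to decide whether the indicator vector of a given maximal clique is a local minimum.*

*Proof.* Consider a 3-SAT formula with $\ell$ clauses. Lemma 7 gives an instance with $n_0=O(\ell)$ vertices, an integer penalty $0\le d_0<n_0$, and $\mu=3$.

We may also reduce the formula to the clique problem [7] and use the proof of Theorem 3. For each integer $1\le d_1<n_0$, taking $k=d_1+2$ gives an instance with penalty $d_1$. By Remark 2, its number of vertices and its integer $\mu$ are at most $\pi(\ell)$, for a fixed polynomial $\pi$.

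In all these instances, the distinguished eigenvector is improvable if the formula is satisfiable, and strictly optimal otherwise.

Choose a large $n$, polynomial in $\ell$, with $n^\varepsilon\ge n_0$ and $n\ge2\pi(\ell)$.

- If $d(n)\ge n_0$, apply Lemma 5 to the first instance with $j=d(n)-d_0$. This is allowed because $n_0+3j\le n_0+3d(n)\le n$.
- If $d(n)<n_0$, take the second instance with $d_1=d(n)-1$, and apply Lemma 5 with $j=1$.

In both cases, we obtain a graph with exactly $n$ vertices and penalty $d(n)$. By Lemma 3, any local minimum equals $u_*$ if the formula is unsatisfiable, and differs from $u_*$ if it is satisfiable. This proves NP-hardness.

If $d(n)=\lfloor cn\rfloor$, some $n=O(\ell)$ already satisfies $d(n)\ge n_0$ and $n_0+3d(n)\le n$. The first construction then has linear size, which gives the ETH bound. In that construction, $u_*$ is the indicator vector of a maximal clique, also after applying Lemma 5. It is a local minimum exactly when the formula is unsatisfiable. $\square$

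## 3 Proposed Algorithm for Penalties above $n/\varphi$

In this section, we show that the range in Theorem 4 cannot be extended by more than a small constant factor, unless $\mathrm P=\mathrm{NP}$.

Assume that $d\ge n/\varphi$. If $t\ge n$, Lemma 2 already provides a local minimum. We therefore assume that $t<n$, and put $c=n/t-1>0$. Since $t\ge n/\varphi+1$,

$$
c\le\frac1\varphi-\frac{\varphi^2}{n+\varphi}\le\frac1\varphi-\frac1n,\qquad\text{so}\qquad 1-c-c^2=\Big(\frac1\varphi-c\Big)(\varphi+c)\ge\frac1n . \tag{5}
$$

A local minimum need no longer be supported on a clique, so we search among induced complete multipartite subgraphs. The algorithm maintains disjoint nonempty independent sets $V_1,\dots,V_\rho$ of $G$, with all edges present between different sets. Write $s_i=|V_i|$. For a vertex $w$ outside these sets, let $m_i(w)$ be the number of its nonneighbors in $V_i$.

**Algorithm 1.** Start with $\rho=0$. Perform the following moves for as long as one applies to some outside vertex $w$.

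- **(A)** If $m_i(w)<s_i$ for every $i$, delete the nonneighbors of $w$ from all the sets, and add $\{w\}$ as a new set.
- **(B)** If $m_j(w)=s_j$ for some $j$ and $\sum_i m_i(w)/(s_i+c)\le1$, add $w$ to $V_j$, and delete its nonneighbors from the other sets.

When no move applies, produce the output as follows.

- If $\rho<t$, choose one vertex from each set, and return the indicator vector of the chosen vertices.
- If $\rho\ge t$, let $\eta\ge0$ be the unique solution of $\sum_i s_i/(s_i+\eta)=t$. Let $x$ equal $1/(s_i+\eta)$ on $V_i$ and $0$ outside the sets. Return $u=\sqrt{t(1+\eta)}\;x/\|x\|$.

**Theorem 5.** *Given a graph with $n$ vertices and a rational $d\ge n/\varphi$, a local minimum of $\mathrm{R1N}(M_d)$ can be computed in polynomial time.*

*Proof.* As noted above, we may assume that $t<n$ and run Algorithm 1. Both moves preserve the complete multipartite structure.

**Number of moves.** Move (A) empties no set and increases $\rho$. Move (B) also empties no set. Indeed, $s_i/(s_i+c)>1/2$, so its condition excludes a second index with $m_i(w)=s_i$. Hence there are at most $n$ moves of type (A).

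Consider the potential $\Psi=\prod_i(s_i+c)$, which lies between $1$ and $2^n$. In move (B), write $s=s_j$. The condition of the move gives

$$
\sum_{i\ne j}\frac{m_i(w)}{s_i+c}\le\frac c{s+c}.
$$

The move therefore multiplies $\Psi$ by

$$
\frac{s+1+c}{s+c}\prod_{i\ne j}\Big(1-\frac{m_i(w)}{s_i+c}\Big)\ \ge\ \frac{(s+1+c)\,s}{(s+c)^2}\ =\ 1+\frac{s(1-c)-c^2}{(s+c)^2}\ \ge\ 1+\frac1{n^3}.
$$

The last step uses (5) and $s+c\le n$. There are thus at most $n^4$ consecutive moves of type (B), and $O(n^5)$ moves in total. The number $\eta$ is a root of a rational polynomial of degree at most $n$ and of polynomial bit size. The output can therefore be computed in polynomial time.

**Correctness.** At termination, every outside vertex $w$ satisfies

$$
m_j(w)=s_j\ \text{ for some }j,\qquad\text{and}\qquad\sum_i\frac{m_i(w)}{s_i+c}>1. \tag{6}
$$

By the first condition, choosing one vertex from each set gives a maximal clique. If $\rho<t$, the output is a local minimum by Lemma 2.

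Suppose that $\rho\ge t$. Since $t=\sum_i s_i/(s_i+\eta)\le n/(1+\eta)$, we have $\eta\le c$. Let $S=\bigcup_iV_i$ and $D=(1+\eta)I+\bar A$. The matrix in (1) is $P=tD-J$. Since $\mathbf 1^\top x=t$,

$$
Px=t(Dx-\mathbf 1).
$$

This vector vanishes on $S$ by the definition of $x$. It is positive outside $S$ by (6) and $\eta\le c$. Hence $u$ is stationary.

The matrix $D_{SS}$ is block diagonal with blocks $\eta I+J$, so it is positive semidefinite. For $y\in\mathbb R^S$, the Cauchy–Schwarz inequality gives

$$
(\mathbf 1^\top y)^2=(x_S^\top D_{SS}\,y)^2\le t\;y^\top D_{SS}\,y .
$$

Thus $P_{SS}\succeq0$, and $u$ is a local minimum by Lemma 1(2). $\square$

**Remark 3.** The constant $1/\varphi$ is optimal for algorithms that return complete multipartite supports. Let $\bar G$ consist of a 5-cycle and $n-5$ isolated vertices, and let $t\le(n-5)/\varphi$. The equation $(n-5)/\mu+5/(\mu+2)=t$ has a root $\mu>\varphi$, which gives a positive solution of (2). The least eigenvalue of $\bar A$ is $-\varphi$, so $\mathcal E$ is positive definite. By Lemmas 3 and 4, the only local minimum is supported on all of $G$, which is not complete multipartite.

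Systems of the form $(\mu I+\bar A)x=\mathbf 1$ also describe equilibria of network games and of competing species. The role of the least eigenvalue in their stability is known from [4], and a transition at the golden ratio appears in [11].

## 4 Conclusion

We studied how far the penalty in the Belachew–Gillis formulation can be lowered while local minima remain computable. On graphs with fixed clique number $k\ge2$, every fixed rational penalty in $(0,k-1)$ is NP-hard, and all the others are tractable (Theorem 3). For polynomial-time computable integer penalties, hardness extends from $d=2$ to $d=n/3-n^\varepsilon$ (Theorem 4), while the range $d\ge n/\varphi$ is tractable (Theorem 5). Unless $\mathrm P=\mathrm{NP}$, a continuation method therefore cannot deliver a local minimum at each prescribed intermediate penalty in polynomial time, even on bipartite graphs.

These are worst-case results. The hard instances are built for the given value of $d$, around a stationary point at which strict complementarity fails. They do not conflict with the experiments in [2], whose algorithm does not solve the intermediate problems to local optimality. The complexity for $d=\lfloor cn\rfloor$ with $1/3\le c<1/\varphi$ remains open.

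## Appendix A: Proof of Lemma 6

Let $\zeta=e^{2\pi\mathrm i/r}$. For $0\le j<r$, put

$$
f_j=\sum_{s=0}^{c-1}\zeta^{-js},\qquad \chi_j=r^{-1/2}(\zeta^{ja})_{a\in\mathbb Z_r},\qquad \Phi_j=(\zeta^{jbb'})_{b,b'\in\mathbb Z_r}.
$$

Fourier inversion gives

$$
C=\sum_{j=0}^{r-1}f_j\,(\chi_j\chi_j^\top)\otimes\Phi_j .
$$

The term $j=0$ is $(c/r)J$. Let $E$ be the sum of the other terms. Since $\chi_j^\top\mathbf 1=0$ for $j\ne0$, we have $E\mathbf 1=0$.

The matrix $X$ with columns $\chi_j$ is unitary, and

$$
E=(X\otimes I)\,\operatorname{diag}(0,f_1\Phi_1,\dots,f_{r-1}\Phi_{r-1})\,(X^\top\otimes I).
$$

It therefore suffices to bound $|f_j|\,\|\Phi_j\|$ for $j\ne0$. Let $g=\gcd(j,r)$. The $(b,b')$ entry of $\Phi_j\Phi_j^*$ is $r$ if $j(b-b')\equiv0\pmod r$, and $0$ otherwise. Up to a permutation, this matrix is block diagonal with blocks $rJ_g$, so $\|\Phi_j\|=\sqrt{rg}$. Summing the geometric series gives

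$$
|f_j|\le\frac1{\sin(\pi j/r)}\le\frac r{2\min(j,r-j)}\le\frac r{2g}.
$$

Hence $|f_j|\,\|\Phi_j\|\le r^{3/2}/(2\sqrt g)\le r^{3/2}/2$. $\square$
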